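\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\D{{\mathcal D}}
\def\bA{{\mathbf A}}
\def\bB{{\mathbf B}}
\def\bM{{\mathbf M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{A joint spectral radius criterion for mixing of log-linear count processes with trend and seasonality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a log-linear model for counts, of any order and dimension, is mixing regardless of its trend. The conditional distributions are discretized scale families or mixed Poisson distributions that satisfy a smoothness, an overlap and a logarithmic moment condition. If the lag polynomials have no common unstable factor, the count process is absolutely regular for every non-random trend and starting value if and only if the joint spectral radius of an explicit finite set of matrices is less than one. The coefficients then decay exponentially, uniformly in the trend. If this radius exceeds one although the model is invertible and stable without trend, every bounded trend preserves exponential mixing, but some seasonal pattern of fixed period, which changes slowly and grows as slowly as we please, destroys even strong mixing.
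\end{abstract}

\section{Motivation and introduction of the model}\label{S1}

We characterize the log-linear models for time series of counts whose mixing properties cannot be spoiled by trend or seasonality. With counts, such features have to enter the recursion itself, so asymptotic theory needs bounds on the dependence that do not deteriorate with the trend. Leucht and Neumann (2025) found such a bound for the univariate first-order model $X_t=\lfloor\sigma_tY_t\rfloor$. For the link $a\ln(\sigma_{t-1})+b\ln(X_{t-1}+1)$, their contraction condition reads $|a|+|b|\gamma<1$, where $\gamma\ge1$ depends on the density of $Y_t$. Seasonal and spatial data call for several lags and several components. One might expect a trend to be harmless there as well, provided that the model is stable without it. We show that this is false, and we find the condition that is needed instead.

Let $Y_0,Y_1,\dots$ be independent copies of a random vector $Y$ in $(0,\infty)^d$. We consider $\N_0^d$-valued counts with
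\begin{subequations}\label{model}
\begin{align}
X_{t,i}&=N_{t,i}(\sigma_{t,i}Y_{t,i}),\qquad i=1,\dots,d,\ t\in\N_0,\\
\ln(\sigma_t)&=\sum_{j=1}^p\big\{A_j\ln(\sigma_{t-j})+B_j\ln(X_{t-j}+1)\big\}+C_t,\qquad t\in\N.
\end{align}
\end{subequations}
Here $A_j,B_j$ are arbitrary real $d\times d$ matrices, and logarithms and positive parts act componentwise. Either $N_{t,i}(y)=\lfloor y\rfloor$, or the $N_{t,i}$ are independent Poisson processes of rate one, independent of $(Y_t)$. The second choice gives the negative binomial model if $Y$ has gamma components. The covariates $C_t$ carry trend and seasonality. If they are non-random we write $c_t$ and call $(c_t)$ a \emph{trend}.

Put $\nu_t=\ln(\sigma_t)$, $L_t=\ln(X_t+1)$, $\eps_t=\ln(Y_t)$ and $\eps=\ln(Y)$. Define the state $S_t\in\R^{pd}$ as the vector whose first block is $\nu_t$ and whose $j$th block, $j\ge2$, is $\sum_{l=j}^p(A_l\nu_{t+j-1-l}+B_lL_{t+j-1-l})$. Then $\nu_t=J^TS_t$ and
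\begin{equation}\label{state}
S_{t+1}=\bA S_t+\bB L_t+JC_{t+1},
\end{equation}
where
\[
\bA=\begin{pmatrix}A_1&I&&\\ \vdots&&\ddots&\\ A_{p-1}&&&I\\ A_p&0&\cdots&0\end{pmatrix},\qquad
\bB=\begin{pmatrix}B_1\\ \vdots\\ B_p\end{pmatrix},\qquad
J=\begin{pmatrix}I\\0\\ \vdots\\0\end{pmatrix}.
\]
If $\nu_{t,i}$ is large, then $L_{t,i}$ is close to $\nu_{t,i}+\eps_{t,i}$. If $\nu_{t,i}$ is very negative, then $L_{t,i}$ is likely to be zero. A trend can therefore switch the feedback from each component on and off. Let $\D$ be the set of diagonal $d\times d$ matrices with entries in $\{0,1\}$, and let $\bM_D=\bA+\bB DJ^T$. The quantity that decides about mixing is the joint spectral radius
\[
\rho^*=\lim_{n\to\infty}\ \max_{D_1,\dots,D_n\in\D}|\bM_{D_n}\cdots\bM_{D_1}|^{1/n}.
\]
Here $|\cdot|$ is the Euclidean norm or the induced matrix norm, and the limit equals the infimum over $n$. We write $\rho(\cdot)$ for the ordinary spectral radius.

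Earlier results give sufficient conditions. The log-linear specification goes back to Fokianos and Tj{\o}stheim (2011). For its multivariate Poisson version, Debaly and Truquet (2019) proved stationarity if $\rho(\sum_j(|A_j|_e+|B_j|_e))<1$, where $|\cdot|_e$ is the entrywise modulus. Mixing of linear count models with a trend was proved under contraction conditions by Doukhan, Leucht and Neumann (2022) and by Debaly, Neumann and Truquet (2023). Truquet (2021) treated dependent exogenous covariates.

The joint spectral radius is a classical tool for the absolute stability of deterministic feedback systems (Molchanov and Pyatnitskiy, 1989). It also gives sufficient conditions for threshold and censored autoregressions with continuous noise; see Liebscher (2005), Bykhovskaya and Duffy (2024), and Duffy, Mavroeidis and Wycherley (2023). The last authors point out that it is conservative as a criterion for stationarity. For counts with a trend it turns out to be exact.

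Section~\ref{S2} contains the assumptions and the two main theorems, and Section~\ref{S3} applies them to trend estimation. The theorems are proved in Sections~\ref{S4} to~\ref{S6} and the propositions in Section~\ref{S7}. Two auxiliary lemmas are deferred to Section~\ref{S8}.

\section{Absolute regularity and its failure}\label{S2}

For $\sigma$-algebras $\mathcal A_1,\mathcal A_2$, let
\begin{align*}
\beta(\mathcal A_1,\mathcal A_2)&=E\sup_{G\in\mathcal A_2}|P(G\mid\mathcal A_1)-P(G)|,\\
\alpha(\mathcal A_1,\mathcal A_2)&=\sup_{G_i\in\mathcal A_i}|P(G_1\cap G_2)-P(G_1)P(G_2)|.
\end{align*}
Put $\beta^X(n)=\sup_k\beta(\sigma(X_t\colon t\le k),\sigma(X_t\colon t\ge k+n))$, and define $\alpha^X(n)$ and $\beta^C(n)$ in the same way. The process is absolutely regular if $\beta^X(n)\to0$ and strongly mixing if $\alpha^X(n)\to0$. Always $\alpha^X(n)\le\min\{\beta^X(n),1/4\}$.

We use the following conditions, where $\tau(h)=d_{TV}(P^{\eps},P^{\eps+h})$.
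\begin{itemize}
\item[(A1)] $\eps$ has a density and $E|\eps|<\infty$. For some $\Gamma<\infty$ and all $h\in\R^d$, we have $\tau(h)\le\Gamma|h|$ and $\tau(h)<1$.
\item[(A2)] $S_0$, $(C_t)_t$ and $((Y_t,N_t))_t$ are independent, $E|S_0|<\infty$, and $M:=\sup_tE|C_t-EC_t|<\infty$.
\item[(A3)] The $d\times2d$ matrix $\big(I-\sum_jA_jz^j,\ \sum_jB_jz^j\big)$ has rank $d$ for all complex $z$ with $|z|\le1$.
\end{itemize}
Condition (A2) does not restrict the means $EC_t$. Condition (A3) excludes a common unstable factor of the lag polynomials, and it holds whenever $\rho(\bA)<1$.

\begin{thm}\label{T1}
Suppose that \eqref{model} and (A1) are fulfilled.
\begin{itemize}
\item[(i)] Let $\rho^*<1$ and let (A2) hold. Then there are $K<\infty$ and $\kappa<1$ such that
\[
\beta^X(n)\le\beta^C(m)+K\kappa^{n-m}\qquad(1\le m\le n).
\]
These constants depend only on the $A_j$, the $B_j$, the law of $Y$, $M$ and $E|S_0|$. In particular, $\beta^X(n)\le K\kappa^{n-1}$ for all trends simultaneously.
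\item[(ii)] Let $\rho^*\ge1$, let (A3) hold, and let $S_0$ be non-random. Then there is a trend for which $\inf_n\alpha^X(n)>0$. If $\rho(\bA)<1$, the trend can be chosen such that $\alpha^X(n)=1/4$ for all $n$.
\end{itemize}
\end{thm}

Thus, under (A1) and (A3), a model is either exponentially absolutely regular uniformly in the trend, or it fails to be strongly mixing for some trend. Which case occurs does not depend on the law of $Y$.

\begin{rem}
For $d=1$, (A1) holds if $\eps$ is integrable and has a density of bounded variation that is positive on a half-line. This covers every $Y$ with a bounded non-increasing density and $E\ln^+(Y)<\infty$, as well as the gamma, log-normal and half-Cauchy laws. Vectors with independent components of this kind satisfy (A1), and so do non-degenerate multivariate log-normal vectors. We do not cover the pure Poisson model, where $Y$ is constant, or the nonlinear links admitted by Leucht and Neumann (2025). Condition (A3) cannot simply be dropped from (ii): if $\bB=0$, the counts are independent whatever $\bA$ is.
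\end{rem}

The trend constructed for part (ii) has large jumps, so one may suspect that it is an artefact. Our second theorem shows that gentle seasonality does the same damage. Let
\[
F(x)=\bA x+\bB(J^Tx)^+
\]
be the recursion without noise and trend, and let $F^n$ be its $n$th iterate. We assume that the model is invertible and that $F$ is stable, as in the ergodicity criterion of Chan and Tong (1985).
\begin{itemize}
\item[(A4)] $\rho(\bA)<1$, and $F^n(x)\to0$ for every $x\in\R^{pd}$.
\end{itemize}

\begin{thm}\label{T2}
Suppose that \eqref{model}, (A1) and (A4) are fulfilled and that $S_0$ is non-random.
\begin{itemize}
\item[(i)] For every bounded trend, $\beta^X(n)$ decays exponentially.
\item[(ii)] Suppose that $\rho(\bM_{D_{T-1}}\cdots\bM_{D_0})\ge1$ for some $T\in\N$ and $D_0,\dots,D_{T-1}\in\D$. This is the case whenever $\rho^*>1$. Then, for every non-negative sequence $\omega_t\to\infty$, there is a trend with
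\[
|c_t|\le\omega_t\quad\text{for all }t,\qquad c_{t+T}-c_t\to0,\qquad\text{and}\qquad\inf_n\alpha^X(n)>0.
\]
\end{itemize}
\end{thm}

In (ii) the process is locally periodic, and freezing its seasonal pattern at any stage would give an exponentially mixing process. Still, it is not strongly mixing. A slowly changing trend gives no direct control over the state, so we obtain the harmful patterns from a topological argument.

The criterion is explicit in several cases.

\begin{prop}\label{P1}
\begin{itemize}
\item[(i)] If $d=p=1$, then $\rho^*=\max\{|A_1|,|A_1+B_1|\}$.
\item[(ii)] If $\rho(\sum_j\max\{|A_j|_e,|A_j+B_j|_e\})<1$, with the maximum taken entrywise, then $\rho^*<1$. If all $A_j$ and $B_j$ have non-negative entries, this condition is also necessary.
\item[(iii)] Let $d=1$, $p=2$, $A_1=A_2=0$ and $B_j=b_j$. Write $(1-b_1z-b_2z^2)^{-1}=\sum_{k\ge0}\psi_kz^k$. Then $\rho^*<1$ if and only if $1-b_1z-b_2z^2\ne0$ for $|z|\le1$ and
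\[
|b_2|\max_{k\ge0}|\psi_k|<1.
\]
If the first of these two conditions holds and $b_1\ge0>b_2$, then (A4) is satisfied.
\end{itemize}
\end{prop}

\begin{rem}\label{R2}
Two lags are therefore enough to separate (A4) from $\rho^*<1$. Take $b_1=1.41$ and $b_2=-0.77$, the values that Moran (1953) fitted to the logarithms of the Canadian lynx counts. Then (A4) holds, but $\bM_1^2\bM_0$ has the eigenvalue $b_1b_2<-1$. So Theorem~\ref{T2}(ii) applies with $T=3$.
\end{rem}

In this example, mixing is also destroyed by the logarithmic intercept of Leucht and Neumann (2025) once its coefficient varies with the season.

\begin{prop}\label{P2}
In the model of Proposition~\ref{P1}(iii), let $b_1>0$ and $b_1b_2<-1$. Let $X_t=\lfloor\sigma_tY_t\rfloor$ with standard exponential $Y_t$, and let $c_t=c\,s_t\ln(t)$, where $(s_t)$ has period $3$ and $(s_1,s_2,s_3)=(1,0,-1-b_1^2)$. If $c$ is large enough, then $(X_t)$ has a non-trivial tail $\sigma$-algebra. In particular, it is not strongly mixing.
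\end{prop}

The proof shows that, with positive probability, the counts peak only in every second cycle and never lose their phase, and that both phases are possible.

\section{An application in statistics}\label{S3}

Least squares estimators of a trend are weighted sums of the $L_t$. By the next result, the condition $\rho^*<1$ makes their variance, up to a constant, no larger than for independent errors.

\begin{prop}\label{P3}
Suppose that \eqref{model} and (A1) are fulfilled, that $E|\eps|^{2+\delta}<\infty$ for some $\delta>0$, that $\rho(\bA)<1$, and that $S_0$ is non-random.
\begin{itemize}
\item[(i)] We have $\rho^*<1$ if and only if there is a $K<\infty$ such that, for all trends, all $n$ and all $w_1,\dots,w_n\in\R^d$,
\[
\var\Big(\sum_{t=1}^nw_t^TL_t\Big)\le K\sum_{t=1}^n|w_t|^2.
\]
\item[(ii)] Let $\rho^*<1$ and $c_t=s_t\ln(t)$, where $(s_t)$ has period $T$. Then the equation $\theta_t=s_t+\sum_j(A_j\theta_{t-j}+B_j\theta_{t-j}^+)$ has a unique $T$-periodic solution, and $EL_t=\theta_t^+\ln(t)+O(1)$.
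\end{itemize}
\end{prop}

In the setting of (ii), $\theta_j^+$ is the vector of growth exponents of season $j$. Its least squares estimator is $\widehat\theta_{j,n}=\sum_t\ln(t)L_t/\sum_t(\ln(t))^2$, with sums over all $t\le n$ such that $t\equiv j\pmod T$. It satisfies
\[
\widehat\theta_{j,n}-E\widehat\theta_{j,n}=O_P\big(1/(\sqrt n\ln(n))\big),\qquad E\widehat\theta_{j,n}=\theta_j^++O(1/\ln(n)).
\]
This is the rate that Leucht and Neumann (2025) obtained for $d=p=T=1$. It remains valid if some components die out in some seasons.

\section{Proof of Theorem~\ref{T1}(i)}\label{S4}

From now on $K$ denotes finite constants whose value may change. Let $\xi_t=L_t-\nu_t^+$. By \eqref{state} and Lemma~\ref{LA1},
\begin{equation}\label{skel}
S_{t+1}=F(S_t)+JC_{t+1}+\bB\xi_t,\qquad E(|\xi_t|\mid S_t)\le K_\xi,
\end{equation}
where $K_\xi$ depends only on the law of $Y$. Each difference $F(x)-F(x')$ equals $(\bA+\bB\Delta J^T)(x-x')$ for a diagonal matrix $\Delta$ with entries in $[0,1]$. Such a $\Delta$ is a convex combination of elements of $\D$. Hence, for every norm,
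\begin{equation}\label{lip}
\|F(x)-F(x')\|\le\max_{D\in\D}\|\bM_D\|\;\|x-x'\|.
\end{equation}
Let $P_x$ be the law of $X_t$ given $S_t=x$. Since $X_t$ is a function of $\nu_t+\eps_t$ and $N_t$,
\begin{equation}\label{tv}
d_{TV}(P_x,P_{x'})\le\tau(J^T(x'-x)).
\end{equation}

Because of the discretization, the distance between two coupled states need not contract in the mean. We show that a suitable concave function of it does. Repeated maximal couplings of the counts were used by Doukhan and Neumann (2019). The function $W$ below follows Hairer, Mattingly and Scheutzow (2011), with a concave distance in the spirit of Eberle (2016).

\begin{lem}\label{Lcouple}
Assume (A1), and let $\|\cdot\|$ be a norm with $\|\bA\|\le r<1$. Consider two versions of the process with the same trend, where at each step $(X_t,X_t')$ is drawn from a maximal coupling of $P_{S_t}$ and $P_{S_t'}$. Suppose that a function $V(x,x')\ge\|x-x'\|$ and a constant $K_V>0$ satisfy
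\[
E\big(V(S_{t+1},S_{t+1}')\mid S_t,S_t'\big)\le rV(S_t,S_t')+K_V\qquad\text{for all }t.
\]
Then there are $K<\infty$ and $\kappa<1$, depending only on the norm, $r$, $K_V$ and $\tau$, such that
\[
P(X_t\ne X_t')+E\min\{1,\|S_t-S_t'\|\}\le K\kappa^t\big(1+EV(S_0,S_0')\big).
\]
\end{lem}

\begin{proof}
Let $r_1=(1+r)/2$ and $R=2K_V/(1-r)$. Condition on $(S_t,S_t')=(x,x')$, and write $u=\|x-x'\|$ and $u_1=\|S_{t+1}-S_{t+1}'\|$.

The function $\tau$ is continuous, less than one, and at most $\Gamma|h|$. By \eqref{tv} there is thus a $\Gamma_1>0$ such that $P(X_t=X_t')\ge e^{-\Gamma_1u}$ whenever $u\le R$. If $X_t=X_t'$, then $u_1\le ru$ by \eqref{state}. With $\lambda=2\Gamma_1/(1-r)$ we obtain
\[
Ee^{-\lambda u_1}\ge e^{-\Gamma_1u-\lambda ru}=e^{-\lambda r_1u}\qquad(u\le R).
\]
Put
\[
g(u)=\min\Big\{1,\frac{1-e^{-\lambda u}}{1-e^{-\lambda R}}\Big\},\qquad
\kappa_1=\sup_{0<u\le R}\frac{1-e^{-\lambda r_1u}}{1-e^{-\lambda u}}<1.
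\]
Then $Eg(u_1)\le\kappa_1g(u)$ for $u\le R$, and $Eg(u_1)\le1=g(u)$ for $u>R$.

Choose $\eta>0$ with $\kappa_1(1+\eta K_V)<1$, and define
\[
W(x,x')=\{g(\|x-x'\|)(1+\eta V(x,x'))\}^{1/2}.
\]
Write $V$ and $W$ for the values at $(x,x')$. By the Cauchy--Schwarz inequality,
\[
\big(EW(S_{t+1},S_{t+1}')\big)^2\le Eg(u_1)\,\{1+\eta(rV+K_V)\}.
\]
If $V\le R$, then $u\le R$, and the right-hand side is at most $\kappa_1(1+\eta K_V)W^2$. If $V>R$, then $rV+K_V\le r_1V$, and it is at most $W^2(1+\eta r_1R)/(1+\eta R)$. Hence $EW(S_t,S_t')\le\kappa^tEW(S_0,S_0')$ for some $\kappa<1$.

Finally, $W\le1+\eta V$, and both $d_{TV}(P_x,P_{x'})$ and $\min\{1,u\}$ are at most $Kg(u)\le KW$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(i)]
Fix $r\in(\rho^*,1)$. Following Rota and Strang (1960), let
\[
\|x\|=\sup_{n\ge0}\ \max_{D_1,\dots,D_n\in\D}r^{-n}|\bM_{D_n}\cdots\bM_{D_1}x|.
\]
This is a norm, and $\|\bM_D\|\le r$ for all $D\in\D$. In particular $\|\bA\|\le r$. By \eqref{skel} and \eqref{lip}, any coupling of two versions satisfies
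\begin{equation}\label{diff}
\|S_{t+1}-S_{t+1}'\|\le r\|S_t-S_t'\|+K\big(|\xi_t|+|\xi_t'|+|C_{t+1}-C_{t+1}'|\big).
\end{equation}

Fix $k\ge0$ and $1\le m\le n$, and put $l=k+m$. By Berbee's (1979) lemma there is a copy $(C_t')_{t\ge l}$ of $(C_t)_{t\ge l}$ that is independent of $(C_1,\dots,C_k)$ and differs from $(C_t)_{t\ge l}$ with probability at most $\beta^C(m)$. Complete it to a copy $C'$ of the whole sequence by sampling the earlier terms from their conditional law, using fresh randomness. Then $C'$ is still independent of $(C_1,\dots,C_k)$.

Given $(C,C')$, we run two versions of the process. They have independent initial states, their counts are drawn independently for $t<l$, and their counts are maximally coupled for $t\ge l$. Given $(C,C',S_0,X_0,\dots,X_k)$, the process $X'$ has the law of the count process driven by $C'$. Moreover, $C'$ is independent of $(X_0,\dots,X_k)$. So $X'$ is a copy of $X$ that is independent of $(X_0,\dots,X_k)$, and
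\[
\beta\big(\sigma(X_t\colon t\le k),\sigma(X_t\colon t\ge k+n)\big)\le P(X_t\ne X_t'\text{ for some }t\ge k+n).
\]
Since $E|C_t-C_t'|\le2M$, \eqref{diff} gives $E\|S_l-S_l'\|\le K$ uniformly in $l$. On the event that $C_t=C_t'$ for all $t\ge l$, we apply Lemma~\ref{Lcouple} from time $l$, conditionally on $(C,C')$ and with $V(x,x')=\|x-x'\|$. The probability above is then at most
\[
\beta^C(m)+\sum_{t\ge k+n}K\kappa^{t-l}\le\beta^C(m)+K\kappa^{n-m}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{T1}(ii)}\label{S5}

We need three lemmas. The first says that widely spread log counts are incompatible with mixing.

\begin{lem}\label{Lspread}
Assume (A1), and let the trend and $S_0$ be non-random. For every $n\ge1$ there is a $K_n$, not depending on the trend, such that for all $t\ge n$, $i\le d$, $y\in\R$ and $z>0$,
\[
\alpha^X(n)\ge P(L_{t,i}\le y-z)\,P(L_{t,i}\ge y+z)-K_n/z.
\]
\end{lem}

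\begin{proof}
Let $k=t-n$. The state $S_{k+1}$ is a function of $X_0,\dots,X_k$. Continue it by $\widehat S_{k+1}=S_{k+1}$ and $\widehat S_{j+1}=F(\widehat S_j)+Jc_{j+1}$, and let $U$ be the $i$th component of $(J^T\widehat S_t)^+$. By \eqref{skel} and \eqref{lip}, $E|L_{t,i}-U|\le K_n/2$ for a constant $K_n$ that does not involve the trend.

Let $G_1=\{U\le y\}$ and $G_2=\{L_{t,i}\ge y+z\}$. By Markov's inequality,
\[
P(G_1\cap G_2)\le\frac{K_n}{2z},\qquad P(G_1)\ge P(L_{t,i}\le y-z)-\frac{K_n}{2z}.
\]
Now use $\alpha^X(n)\ge P(G_1)P(G_2)-P(G_1\cap G_2)$.
\end{proof}

For a sequence $D_0,D_1,\dots$ in $\D$, put $\Phi(t,j)=\bM_{D_{t-1}}\cdots\bM_{D_j}$ for $t>j$, put $\Phi(t,t)=I$, and let
\[
Z_t=\sum_{j=0}^{t-1}\Phi(t,j+1)\bB D_j\eps_j,\qquad v_t=\sum_{j=0}^{t-1}|\Phi(t,j+1)\bB D_j|^2.
\]

\begin{lem}\label{Llin}
Fix $\ell$ and $D_0,\dots,D_\ell\in\D$. For each large $H$, let a trend and points $x_0,\dots,x_\ell$ with $x_{t+1}=F(x_t)+Jc_{t+1}$ be given. Suppose that the $i$th component of $J^Tx_t$ is at least $H$ if $(D_t)_{ii}=1$, and at most $-H$ otherwise. Put $e_t=S_t-x_t$. Then, for $t\le\ell$ and as $H\to\infty$,
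\[
e_t=\Phi(t,0)e_0+Z_t+o_P(1),\qquad L_t=(J^Tx_t)^++D_t(J^Te_t+\eps_t)+o_P(1),
\]
uniformly for non-random $e_0$ in bounded sets.
\end{lem}

\begin{proof}
Suppose that the first relation holds at time $t$, as it does for $t=0$. Then $e_t$ is bounded in probability. Hence $\sigma_{t,i}Y_{t,i}$ tends in probability to $\infty$ if $(D_t)_{ii}=1$, and to $0$ otherwise. The function $N_{t,i}$ is independent of this argument, $N_{t,i}(y)/y\to1$ as $y\to\infty$, and $P(N_{t,i}(y)=0)\to1$ as $y\to0$. This gives the second relation at time $t$. The first follows at time $t+1$ from $e_{t+1}=\bA e_t+\bB(L_t-(J^Tx_t)^+)$.
\end{proof}

\begin{lem}\label{Lvar}
Let $\rho(\bA)<1$.
\begin{itemize}
\item[(i)] If $\rho^*\ge1$, then the supremum of $v_\ell$ over all $\ell$ and all sequences $(D_t)$ is infinite.
\item[(ii)] If $(D_t)$ has period $T$ and $\rho(\Phi(T,0))\ge1$, then $v_{lT}\to\infty$ as $l\to\infty$.
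\end{itemize}
\end{lem}

\begin{proof}
Telescoping gives
\[
\Phi(\ell,i)=\bA^{\ell-i}+\sum_{j=i}^{\ell-1}\Phi(\ell,j+1)\bB D_jJ^T\bA^{j-i}.
\]
Since $\sum_j|\bA^j|<\infty$, Young's convolution inequality yields
\begin{equation}\label{young}
\sum_{i=0}^\ell|\Phi(\ell,i)|^2\le K(1+v_\ell).
\end{equation}
In case (ii), $|\Phi(lT,jT)|\ge1$ for $j=0,\dots,l$, which proves the claim.

For (i) we use an argument of Datko (1972). If the supremum were finite, the left-hand side of \eqref{young} would be bounded by some $R$, for all $\ell$ and all sequences. Then
\[
\ell\,|\Phi(\ell,0)|^2\le\sum_{i=1}^\ell|\Phi(\ell,i)|^2|\Phi(i,0)|^2\le R^2.
\]
All products of a fixed length $\ell>R^2$ would have norm less than one, so $\rho^*<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(ii)]
We build the trend from consecutive finite blocks. Suppose that $c_1,\dots,c_k$ have been fixed, and relabel time $k+1$ as time $0$ of the next block. Let a finite sequence $(D_t)$ and $H>0$ be given, and let $\mathbf 1=(1,\dots,1)^T$. With $x_0=Jc_0$ and $x_{t+1}=F(x_t)+Jc_{t+1}$, we choose the $c_t$ successively such that $J^Tx_t=H(2D_t-I)\mathbf 1$. The vector $e_0=S_0-x_0$ does not depend on $H$ and is independent of the noise in the block. So Lemma~\ref{Llin} applies after conditioning on $e_0$.

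Let $\mathbf O$ be the matrix with block rows $J^T\bM_I^l$, $l=0,\dots,p-1$. It is block lower triangular with identity matrices on the diagonal, hence invertible. We write $Q(\zeta;z)=\sup_yP(|\zeta-y|\le z)$ for the concentration function of a real random variable $\zeta$.

\emph{Case 1: $\rho(\bA)<1$.} Let $z>1$. By Lemma~\ref{Lvar}(i) we can choose $D_0,\dots,D_{\ell-1}$ with $v_\ell$ as large as we wish. Append $D_\ell=\dots=D_{\ell+p-1}=I$. Some row $a^T$ of $\mathbf O$, say row $i$ of $J^T\bM_I^l$, satisfies
\[
\sum_{j<\ell}|a^T\Phi(\ell,j+1)\bB D_j|^2\ge\frac{v_\ell}{pd\,|\mathbf O^{-1}|^2}.
\]
By Lemma~\ref{LA2} we can therefore achieve $Q(a^TZ_\ell;z+1)\le1/(4z)$. By Lemma~\ref{Llin},
\[
L_{\ell+l,i}=H+a^TZ_\ell+\zeta+o_P(1),
\]
where $\zeta$ is a function of $e_0$ and $\eps_\ell,\dots,\eps_{\ell+l}$ and is thus independent of $Z_\ell$. For large $H$ this gives $Q(L_{\ell+l,i};z)\le1/(2z)$.

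Take for $y$ a median of $L_{\ell+l,i}$. If the block starts after time $n$, Lemma~\ref{Lspread} yields
\[
\alpha^X(n)\ge\Big(\frac12-\frac1{2z}\Big)^2-\frac{K_n}z.
\]
Using one block for each $z=2,3,\dots$, we obtain $\alpha^X(n)=1/4$ for all $n$.

\emph{Case 2: $\rho(\bA)\ge1$.} Let $w^T\bA=\lambda w^T$ with $w\ne0$ and $|\lambda|\ge1$. The blocks of $w$ are $w_j=\lambda^{1-j}w_1$. Moreover, $w_1^T(I-\sum_jA_j\lambda^{-j})=0$ and $w^T\bB=\lambda w_1^T\sum_jB_j\lambda^{-j}$. So (A3) gives $w^T\bB\ne0$. For every $n$ there is then a real unit vector $a$ with
\[
|a^T\bA^n\bB|=|\bA^n\bB|\ge|w^T\bB|/|w|=:b_0>0.
\]
Use the block with $D_0=I$, $D_1=\dots=D_n=0$ and $D_{n+1}=\dots=D_{n+p}=I$. Let $\mathbf L$ be the stacked vector of $L_{n+1}-H\mathbf1,\dots,L_{n+p}-H\mathbf1$. By Lemma~\ref{Llin},
\[
e_1=\bM_Ie_0+\bB\eps_0+o_P(1),\qquad \mathbf O^{-1}\mathbf L=\bA^ne_1+\zeta+o_P(1).
\]
Here $\zeta$ is a linear function of $\eps_{n+1},\dots,\eps_{n+p}$ whose law does not depend on $n$ or $H$. The variable $U_1=a^T\bA^ne_1$ is a function of the counts up to time $0$ of the block. The variable $U_2=a^T\mathbf O^{-1}\mathbf L$ is a function of the counts from time $n+1$ on.

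Fix $u>0$ so small that $\chi=Ee^{iua^T\zeta}$ has modulus at least $1/2$ for all unit vectors $a$. Since $\eps$ has a density, $\gamma_0:=\sup_{|h|\ge ub_0}|Ee^{ih^T\eps}|<1$. As $H\to\infty$, we have $\limsup|Ee^{iuU_1}|\le\gamma_0$ and
\[
Ee^{iu(U_2-U_1)}-Ee^{iuU_2}\,Ee^{-iuU_1}=\chi\,(1-|Ee^{iuU_1}|^2)+o(1).
\]
The modulus of the left-hand side is at most $16\,\alpha^X(n+1)$, by the covariance inequality for bounded complex variables (Ibragimov and Linnik, 1971, Section~17.2). So $\alpha^X(n+1)\ge(1-\gamma_0^2)/33$ if $H$ is large. We use one such block for each $n$.
\end{proof}

\section{Proof of Theorem~\ref{T2}}\label{S6}

Throughout this section (A1) and (A4) are in force. We fix a norm with $\|\bA\|\le r<1$.

\begin{proof}[Proof of Theorem~\ref{T2}(i)]
The map $F$ is Lipschitz and positively homogeneous. Every point of the unit sphere has a neighbourhood that is mapped into the ball of radius $1/2$ by some iterate of $F$. By compactness, finitely many iterates suffice, and so $\|F^n(x)\|/\|x\|$ decays exponentially, uniformly in $x$. After increasing $r<1$ if necessary, we have $\|F^l(x)\|\le r^l\|x\|$ for some $l\ge1$ and all $x$.

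The function $V_0(x)=\sum_{j=0}^{l-1}r^{-j}\|F^j(x)\|$ is Lipschitz and satisfies $V_0(x)\ge\|x\|$ and $V_0(F(x))\le rV_0(x)$. By \eqref{skel},
\begin{equation}\label{drift}
E(V_0(S_{t+1})\mid S_t)\le rV_0(S_t)+K(1+\sup\nolimits_j|c_j|).
\end{equation}
Hence $\sup_tEV_0(S_t)<\infty$, and Lemma~\ref{Lcouple} applies with $V(x,x')=V_0(x)+V_0(x')$. The claim follows from the coupling in Section~\ref{S4}, with $C'=C$ and $m=1$.
\end{proof}

For part (ii) we first study exactly periodic trends. A $T$-periodic sequence $s=(s_t)$ in $\R^d$ is identified with a point of $\R^{Td}$.

\begin{lem}\label{Lper}
For each $T$-periodic trend $s$ there is a law $\pi_s$ with finite mean such that $S_{lT}$ converges in distribution to $\pi_s$ as $l\to\infty$, for every initial law with finite mean. If $S_0\sim\pi_s$, then the law of $S_t$ is $T$-periodic in $t$ and weakly continuous in $s$.
\end{lem}

\begin{proof}
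Use Lemma~\ref{Lcouple} with $V$ as in the previous proof. For two initial laws, the bounded Lipschitz distance between the laws of $S_{lT}$ is at most $K\kappa^{lT}(1+E|S_0|+E|S_0'|)$, uniformly for $s$ in bounded sets. Compare the process started at $0$ with its shift by $T$. This shows that the laws of $S_{lT}$ form a Cauchy sequence, locally uniformly in $s$. The limit $\pi_s$ does not depend on the initial law, and it has finite mean by \eqref{drift}.

By \eqref{state} and \eqref{tv}, the transition kernel is weakly continuous jointly in the state and in $s$. So $\pi_s$ is invariant for the $T$-step kernel. It is continuous in $s$ as a locally uniform limit of continuous maps, and the same then holds for the law of each $S_t$.
\end{proof}

We call the process with trend $s$ and $S_0\sim\pi_s$ the \emph{periodic version}. The next lemma is the main step. The idea is that, if all periodic versions were concentrated, their centres would fill the whole space. One of them would then be centred on an unstable orbit.

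\begin{lem}\label{Lkey}
Let $(D_t)$ have period $T$ and let $\rho(\Phi(T,0))\ge1$. Then there is a $\delta>0$ with the following property. For every $z>0$ there are a $T$-periodic trend $s$ and a time $t$ such that two independent periodic versions satisfy $P(|L_t-L_t'|>z)>\delta$.
\end{lem}

\begin{proof}
Let $\Lambda\ge1$ be a Lipschitz constant of $F$ for $\|\cdot\|$, and let $\|\bB\|=\max_{|y|=1}\|\bB y\|$. Put
\[
r_1=\frac{1+r}2,\qquad\delta=\frac{\ln(1/r_1)}{20\,T\ln(\Lambda/r_1)}.
\]
Suppose that, for some $z$, we have $P(|L_t-L_t'|>z)\le\delta$ for all $s$ and $t$. The constants $R,R_1,R_2$ below do not depend on $s$ or $t$.

\emph{Step 1: the states are concentrated.} Let $u_t=\|S_t-S_t'\|$, let $R\ge\|\bB\|z/(r_1-r)$, and put $f(u)=\ln\max\{u,R\}$.

If $|L_t-L_t'|\le z$, then \eqref{state} gives $u_{t+1}\le r_1\max\{u_t,R\}$. In this case $f(u_{t+1})-f(u_t)$ is at most $0$, and it is at most $\ln(r_1)$ if also $u_t>R/r_1$. In every case, \eqref{skel} gives
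\[
f(u_{t+1})-f(u_t)\le\ln(\Lambda)+\|\bB\|(|\xi_t|+|\xi_t'|)/R.
\]
Now $Ef(u_t)$ is finite and $T$-periodic. Summing the expected increments over one period, we obtain
\[
\ln(1/r_1)\sum_{t=0}^{T-1}P(u_t>R/r_1)\le T\big\{\delta\ln(\Lambda/r_1)+2\|\bB\|K_\xi/R\big\}.
\]
For large $R$ it follows that $P(u_t>R/r_1)\le1/10$. By Fubini's theorem, $S_t$ then lies with probability at least $9/10$ in some non-random ball of radius $R/r_1$.

\emph{Step 2: continuous centres.} Define $\mu_t=\mu_t(s)\in\R^{pd}$ coordinatewise by $E\arctan(S_{t,i}-\mu_{t,i})=0$. By Lemma~\ref{Lper}, $\mu_t(s)$ is periodic in $t$ and continuous in $s$. If an interval carries probability at least $9/10$ of $S_{t,i}$, then $\mu_{t,i}$ is within distance $1$ of it, because $0.9\,\pi/4>0.1\,\pi/2$. So Step~1 gives
\begin{equation}\label{conc}
P(|S_t-\mu_t|\le R_1)\ge9/10.
\end{equation}
The events in \eqref{conc} for $t$ and $t+1$ and the event $\{|\xi_t|\le10K_\xi\}$ have a non-empty intersection. Hence, by \eqref{skel},
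\begin{equation}\label{pseudo}
|\mu_{t+1}-F(\mu_t)-Js_{t+1}|\le R_2.
\end{equation}
Let $m_t=J^T\mu_t$, and regard $m(s)=(m_t(s))_t$ as a point of $\R^{Td}$. Eliminating the lower blocks from \eqref{pseudo} gives
\[
\Big|s_t-m_t+\sum_{j=1}^p(A_jm_{t-j}+B_jm_{t-j}^+)\Big|\le pR_2.
\]
So the continuous map $m\colon\R^{Td}\to\R^{Td}$ satisfies, for some $K_0>0$ and all $s,s'$,
\begin{equation}\label{coarse}
|m(s)-m(s')|\ge|s-s'|/K_0-1.
\end{equation}

\emph{Step 3: the map $m$ is onto.} Let $\mathcal B$ be the ball with centre $0$ and radius $\varrho>K_0$. For $\vartheta\in[0,1]$, the map $h_\vartheta(s)=m(s)-m(-\vartheta s)$ has no zero on $\partial\mathcal B$, by \eqref{coarse}. The map $h_1$ is odd. By Borsuk's theorem, a continuous odd map on $\mathcal B$ without zeros on $\partial\mathcal B$ has odd Brouwer degree at $0$ (Deimling, 1985, Theorem~4.1). By homotopy invariance, $h_0=m-m(0)$ has odd degree as well.

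Since $|h_0|\ge\varrho/K_0-1$ on $\partial\mathcal B$, the degree of $h_0$ is non-zero at every $y$ with $|y|<\varrho/K_0-1$. So $h_0$ attains all these values. Letting $\varrho\to\infty$, we see that $m$ is onto.

\emph{Step 4: a contradiction.} By Lemmas~\ref{Lvar}(ii) and~\ref{LA2}, we can fix $\ell$ such that some coordinate of $Z_\ell$ satisfies $Q(Z_{\ell,i};R_1+1)\le1/10$. By Step~3, for every $H$ there is an $s$ with
\[
m_t(s)=H(2D_t-I)\mathbf1\qquad\text{for all }t.
\]
Let $x_0=\mu_0(s)$ and $x_{t+1}=F(x_t)+Js_{t+1}$. By \eqref{pseudo}, $\max_{t\le\ell}|x_t-\mu_t|$ is bounded by a constant that does not depend on $H$. So Lemma~\ref{Llin} applies, with $H$ reduced by this constant. It yields
\[
P(|S_\ell-\mu_\ell|\le R_1\mid S_0)\le1/10+o(1)\qquad(H\to\infty),
\]
uniformly on the event $\{|S_0-\mu_0|\le R_1\}$. This event has probability at least $9/10$. Therefore $P(|S_\ell-\mu_\ell|\le R_1)\le1/5+o(1)$, which contradicts \eqref{conc}.
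\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(ii)]
By Berger and Wang (1992), $\rho^*$ is the supremum of $\rho(\bM_{D_{T-1}}\cdots\bM_{D_0})^{1/T}$ over all finite products. So the hypothesis holds if $\rho^*>1$.

Extend $D_0,\dots,D_{T-1}$ periodically. For $j\in\N$, Lemma~\ref{Lkey} with $z=4j\sqrt d$ provides a periodic trend $s^{(j)}$, a time $t$ and a component $i$ such that independent periodic versions satisfy
\begin{equation}\label{wide}
P(|L_{t,i}-L_{t,i}'|>4j)>\delta/d.
\end{equation}
Put $s^{(0)}=0$, and construct the trend in stages. In stage $j$ we proceed as follows.
\begin{itemize}
\item Keep the pattern $s^{(j-1)}$ until all later $\omega_t$ exceed the largest norm of a term of $s^{(j-1)}$ or $s^{(j)}$.
\item Pass from $s^{(j-1)}$ to $s^{(j)}$ by linear interpolation, over so many periods that $|c_{t+T}-c_t|\le1/j$.
\item Keep the pattern $s^{(j)}$ until, at some time $t_j\ge j$, two independent copies of the actual process satisfy \eqref{wide}.
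\end{itemize}
The last step is possible because the state has finite mean at every time. By Lemma~\ref{Lper} and \eqref{tv}, the law of $X_t$ therefore approaches that of the periodic version in total variation. The resulting trend satisfies $|c_t|\le\omega_t$ and $c_{t+T}-c_t\to0$.

Let $y$ be a median of $L_{t_j,i}$. By \eqref{wide}, one of the events $\{L_{t_j,i}\ge y+2j\}$ and $\{L_{t_j,i}\le y-2j\}$ has probability at least $\delta/(4d)$. Apply Lemma~\ref{Lspread} with $z=j$ at the point $y+j$ or $y-j$, respectively. This gives $\alpha^X(n)\ge\delta/(8d)-K_n/j$ for all $j\ge n$. Hence $\alpha^X(n)\ge\delta/(8d)$ for all $n$.
\end{proof}

\section{Proofs of the propositions}\label{S7}

\begin{proof}[Proof of Proposition~\ref{P1}]
Part (i) is immediate, since the $\bM_D$ are the scalars $A_1$ and $A_1+B_1$.

(ii) Let $\bar A_j=\max\{|A_j|_e,|A_j+B_j|_e\}$, and let $\bar\bA$ be formed from the $\bar A_j$ as $\bA$ is formed from the $A_j$. Then $|\bM_D|_e\le\bar\bA$ entrywise, so $\rho^*\le\rho(\bar\bA)$. For non-negative coefficients, $\bar\bA=\bM_I$ and equality holds. Now $\rho(\bar\bA)<1$ means that $I-\sum_j\bar A_jz^j$ is invertible for $|z|\le1$. This holds if $\rho(\sum_j\bar A_j)<1$. Otherwise $\rho(\sum_j\bar A_jz^j)=1$ for some $z\in(0,1]$, and invertibility fails by the Perron--Frobenius theorem.

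(iii) Here
\[
\bM_0=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad\bM_1=\begin{pmatrix}b_1&1\\b_2&0\end{pmatrix},\qquad
\bM_0\bM_1^k\bM_0=b_2\psi_{k-1}\bM_0\quad(k\ge0),
\]
with $\psi_{-1}=0$. The condition on the polynomial is equivalent to $\rho(\bM_1)<1$, and $\bM_1^k\bM_0$ has the eigenvalue $b_2\psi_{k-1}$. So both conditions are necessary.

If they hold, there is an $r<1$ with $|\bM_1^k|\le Kr^k$ and $|b_2\psi_{k-1}|\le r^{k+1}$ for all $k$. By the displayed identity, every product of length $n$ then has norm at most $Kr^n$.

Finally, let $b_1\ge0>b_2$ and $\rho(\bM_1)<1$. We have $\rho(\bA)=0$ and $F(x)=(b_1x_1^++x_2,\ b_2x_1^+)^T$. After one step the second coordinate is non-positive. If the first coordinate is non-positive at that or a later step, the orbit reaches $0$ within two more steps. Otherwise it is governed by $\bM_1$ and tends to $0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P2}]
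The sequence $(u_t)$ with period $6$ and
\[
(u_1,\dots,u_6)=(1,\ b_1,\ b_2-1,\ 1+b_1b_2,\ 0,\ -1-b_1^2)
\]
solves $u_t=s_t+b_1u_{t-1}^++b_2u_{t-2}^+$, and $u_3,u_4<0$. Put $h_t=c\ln(t)$. Let $\eta>0$, and let $t_0\equiv5\pmod6$ be so large that $h_t-h_{t-2}\le\eta h_t$ for $t\ge t_0$. Suppose that $L_t\le\eta h_t$ for $t\in\{t_0-2,t_0-1\}$ and that $|\xi_t|\le\eta h_t$ for all $t\ge t_0$. Six steps of the recursion give
\begin{equation}\label{track}
|\nu_t-u_th_t|\le K\eta h_t
\end{equation}
for $t_0\le t\le t_0+5$, where $K$ depends only on $b_1$ and $b_2$.

Fix $\eta$ so small that $(K+1)\eta<\min\{1/2,|u_3|,|u_4|\}$. Then $\nu_t<0$ for $t\in\{t_0+4,t_0+5\}$, so $L_t=\xi_t\le\eta h_t$ at these times. By induction, \eqref{track} holds for all $t\ge t_0$.

We have $|\xi_t|\le\ln(2)+|\eps_t|$ and $P(|\eps|>x)\le2e^{-x}$. Let $c>1/\eta$. For large $t_0$, the event
\[
\{X_{t_0-2}=X_{t_0-1}=0\}\cap\{\ln(2)+|\eps_t|\le\eta h_t\text{ for all }t\ge t_0\}
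\]
then has positive probability. On this event, the tail event
\[
G=\{L_{6j+1}>h_{6j+1}/2\text{ for all large }j\}
\]
occurs. Since $(s_t)$ has period $3$, the same argument applies to $(u_{t+3})$ with $t_0\equiv2\pmod6$. As $u_4<0$, it shows that $G$ fails with positive probability. Approximating $G$ by events that depend on finitely many counts gives $\alpha^X(n)\ge P(G)(1-P(G))>0$ for all $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P3}]
(i) Let $\rho^*<1$, and use the norm from Section~\ref{S4}, for which $F$ is a contraction. Put $x_0=S_0$ and $x_{t+1}=F(x_t)+Jc_{t+1}$. By \eqref{skel}, Lemma~\ref{LA1} and Minkowski's inequality, $S_t-x_t$ is bounded in $L^{2+\delta}$, uniformly in $t$ and in the trend. So is $L_t-(J^Tx_t)^+$. The covariance inequality for strongly mixing variables (Doukhan, 1994, Section~1.2.2) gives, for $t\ne u$,
\[
|\operatorname{cov}(w_t^TL_t,w_u^TL_u)|\le K|w_t||w_u|\,\alpha^X(|t-u|)^{\delta/(2+\delta)}.
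\]
The variance bound now follows from Theorem~\ref{T1}(i). If $\rho^*\ge1$, then Case~1 in Section~\ref{S5} provides a trend with $\sup_{t,i}\var(L_{t,i})=\infty$.

(ii) The $T$-step map of the recursion $y_{t+1}=F(y_t)+Js_{t+1}$ is a contraction. So there is a unique $T$-periodic solution $(y_t)$. Through $\theta_t=J^Ty_t$, it corresponds to the unique $T$-periodic solution $(\theta_t)$. By homogeneity, $y_t\ln(t)$ satisfies the recursion for $x_t$ up to an error $O(1/t)$. Hence $x_t-y_t\ln(t)$ is bounded, and the claim follows from the proof of (i).
\end{proof}

\section{Auxiliary results}\label{S8}

\begin{lem}\label{LA1}
If $k\ge1$ and $E|\eps|^k<\infty$, then $\sup_xE(|\xi_t|^k\mid S_t=x)<\infty$.
\end{lem}

\begin{proof}
Since $|(\nu+\eps)^+-\nu^+|\le|\eps|$, it suffices to bound $E|\ln(\zeta)|^k$ uniformly in $y>0$, where $\zeta=(N(y)+1)/\max\{y,1\}$. If $N(y)=\lfloor y\rfloor$, then $1\le\zeta\le2$. In the Poisson case, $E\zeta\le2$ and $E\zeta^{-1}=\max\{y,1\}(1-e^{-y})/y\le1$. It remains to note that $|\ln(\zeta)|^k\le K(\zeta+\zeta^{-1})$.
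\end{proof}

\begin{lem}\label{LA2}
Suppose that $\eps$ has a density. For all $z,\eta>0$ there is an $R$ such that $Q(\sum_ja_j^T\eps_j;z)\le\eta$ for every finite family of vectors $a_j\in\R^d$ with $\sum_j|a_j|^2\ge R$.
\end{lem}

\begin{proof}
Let $\varphi$ be the characteristic function of $\eps$. Since $\eps$ has a density, $\varphi(h)\to0$ as $|h|\to\infty$, and $|\varphi(h)|\le\exp(-c\min\{|h|^2,1\})$ for some $c>0$. Fix $u\ne0$ and $b>0$. By distinguishing whether or not $\max_j|a_j|>b$, we obtain
\[
\prod_j|\varphi(ua_j)|\le\max\Big\{\sup_{|h|\ge|u|b}|\varphi(h)|,\ \exp\Big(-c\min\{u^2,b^{-2}\}\sum_j|a_j|^2\Big)\Big\}.
\]
As $b$ is arbitrary, the product tends to zero along any sequence of families with $\sum_j|a_j|^2\to\infty$. The claim follows by dominated convergence from Esseen's inequality $Q(\zeta;z)\le Kz\int_{|u|\le1/z}|Ee^{iu\zeta}|\,du$; see Petrov (1995, Lemma~1.16).
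\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Berbee, H.C.P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\item Berger, M.A. and Wang, Y. (1992). Bounded semigroups of matrices. \emph{Linear Algebra Appl.} 166, 21--27.
\item Bykhovskaya, A. and Duffy, J.A. (2024). The local to unity dynamic Tobit model. \emph{J. Econometrics} 241. arXiv:2210.02599.
\item Chan, K.S. and Tong, H. (1985). On the use of the deterministic Lyapunov function for the ergodicity of stochastic difference equations. \emph{Adv. Appl. Probab.} 17, 666--678.
\item Datko, R. (1972). Uniform asymptotic stability of evolutionary processes in a Banach space. \emph{SIAM J. Math. Anal.} 3, 428--445.
\item Debaly, Z.M., Neumann, M.H. and Truquet, L. (2023). Mixing properties of nonstationary multivariate count processes. arXiv:2311.10692.
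\item Debaly, Z.M. and Truquet, L. (2019). Stationarity and moment properties of some multivariate count autoregressions. arXiv:1909.11392.
\item Deimling, K. (1985). \emph{Nonlinear Functional Analysis}. Springer, Berlin.
\item Doukhan, P. (1994). \emph{Mixing: Properties and Examples}. Springer, New York.
\item Doukhan, P., Leucht, A. and Neumann, M.H. (2022). Mixing properties of non-stationary INGARCH(1,1) processes. \emph{ALEA} 19, 401--420.
\item Doukhan, P. and Neumann, M.H. (2019). Absolute regularity of semi-contractive GARCH-type processes. \emph{J. Appl. Probab.} 56, 91--115.
\item Duffy, J.A., Mavroeidis, S. and Wycherley, S. (2023). Stationarity with occasionally binding constraints. arXiv:2307.06190, revised 2026.
\item Eberle, A. (2016). Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 851--886.
\item Fokianos, K. and Tj{\o}stheim, D. (2011). Log-linear Poisson autoregression. \emph{J. Multivariate Anal.} 102, 563--578.
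\item Hairer, M., Mattingly, J.C. and Scheutzow, M. (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 223--259.
\item Ibragimov, I.A. and Linnik, Yu.V. (1971). \emph{Independent and Stationary Sequences of Random Variables}. Wolters-Noordhoff, Groningen.
\item Leucht, A. and Neumann, M.H. (2025). A log-linear model for non-stationary time series of counts. \emph{Bernoulli} 31, 709--730.
\item Liebscher, E. (2005). Towards a unified approach for proving geometric ergodicity and mixing properties of nonlinear autoregressive processes. \emph{J. Time Series Anal.} 26, 669--689.
\item Molchanov, A.P. and Pyatnitskiy, Ye.S. (1989). Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems Control Lett.} 13, 59--64.
\item Moran, P.A.P. (1953). The statistical analysis of the Canadian lynx cycle. I. \emph{Austral. J. Zool.} 1, 163--173.
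\item Petrov, V.V. (1995). \emph{Limit Theorems of Probability Theory}. Oxford University Press, Oxford.
\item Rota, G.-C. and Strang, G. (1960). A note on the joint spectral radius. \emph{Indag. Math.} 22, 379--381.
\item Truquet, L. (2021). Strong mixing properties of discrete-valued time series with exogenous covariates. arXiv:2112.03121.
\end{list}

\end{document}
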